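# Generative Learning via Autonomous Bridges: Exact Generation in Unit Time without a Time-Varying Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A Schrödinger bridge reaches its target at time one, whereas Langevin dynamics driven by the score reaches it only in the limit. The difference is usually attributed to the time dependence of the drift. We prove that time dependence is unnecessary. In every dimension, and from every compactly supported initial law, each positive locally Lipschitz density is the exact time-one law of a Langevin diffusion with a time-independent potential. This condition on the target is also necessary. No moment bound, convexity or functional inequality is assumed.

We then identify what time dependence does provide. From a point mass, the energy of the Schrödinger bridge is a relative entropy. The energy of every time-independent bridge is at least a mean hitting time of ordinary Langevin dynamics, and at most the Poincaré constant plus the Fisher information. The constants in these bounds depend only on the dimension and on the target near the starting point. For two Gaussian modes at distance $m$, the two energies are $O(m^2)$ and $\Theta(e^{m^2/8}/m)$. The main tool is a curvature-free bound on the time derivative of the logarithm of the heat kernel.

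## 1 Introduction

Generative models based on stochastic differential equations come in two kinds. Langevin dynamics uses one vector field, the score of the target, and runs until it is close to equilibrium. Diffusion models and Schrödinger bridges use a different vector field at each time and stop at a fixed horizon. The second kind now has polynomial convergence guarantees under weak assumptions (Chen et al., 2023; Benton et al., 2024).

Wang et al. (2021) built their method on this contrast. Their first stage carries a point mass to a smoothed data distribution in unit time, and their second stage removes the smoothing. They regard the time-varying drift as essential, both for arriving in finite time and for avoiding log-concavity or a log-Sobolev inequality.

That comparison is with Langevin dynamics whose *invariant* law is the target. It leaves open whether another time-independent potential could pass through the target at time one. Short-run energy-based models are trained on this premise (Nijkamp et al., 2019). The difficulty is that one function of $d$ variables must be chosen to match another exactly, through a nonlinear parabolic equation. We solve this problem and estimate the cost of the solution. Our contributions are the following.

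- **Existence.** We characterize the laws that a Langevin diffusion with fixed additive noise can have at a prescribed time, from any compactly supported initial law. They are exactly the positive locally Lipschitz densities (Theorem 2). We also treat Gaussian initial laws, with a dimension-free bound on the drift (Theorem 3).
- **A heat kernel estimate.** We bound $\partial_t\log p_t$ for an arbitrary Langevin diffusion, with an absolute constant and no curvature assumption (Theorem 4). The proof uses the factorization of a Schrödinger bridge.
- **Cost.** A time-independent bridge from a point must cross low-density regions very quickly (Theorem 6). Its energy is therefore governed by the same bottlenecks that slow ordinary Langevin dynamics (Theorem 7). For a bimodal target we find its exact order (Theorem 8).

## 2 Background

We identify an absolutely continuous law with its density. We write $B_r(y)$ for a closed ball and $B_r=B_r(0)$. The horizon is $1$ and the noise is $\sqrt2\,dW$. Any other horizon and noise level reduce to these by rescaling space and time.

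The *energy* of a process $X_t=\int_0^t b_s\,ds+\sqrt2\,W_t$ with adapted drift is $\mathcal E=\mathbb E\int_0^1|b_t|^2dt$.

**Theorem 1** (Föllmer, 1985, 1986; Dai Pra, 1991). *The least energy needed to obtain $X_1\sim\nu$ is $4\,\mathbb D_{\rm KL}(\nu\,\|\,\mathcal N(0,2I))$, and the Schrödinger bridge attains it. Moreover, if $b_t=b(X_t)$ and $\mathcal E<\infty$, the densities $p_t$ of $X_t$ satisfy*
$$\mathbb E\int_0^1\big|2\nabla\log p_t(X_t)-b(X_t)+X_t/t\big|^2dt\le\mathcal E.\tag{1}$$

Inequality (1) expresses the invariance of relative entropy under time reversal.

We study the Langevin diffusion
$$dX_t=\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu.\tag{2}$$
Throughout, $U$ is locally Lipschitz and independent of time. The state space is $\mathbb R^d$ or, as an auxiliary case, a flat torus of side at least $4$. Functions on a torus are viewed as periodic functions on $\mathbb R^d$.

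Put $\pi=e^U$, which need not be integrable, and $L=\Delta+\nabla U\cdot\nabla$. When (2) does not explode, let $P_t$ be its semigroup, $p_t$ the density of $X_t$, and $h_t=p_t/\pi$. We use three standard facts (Aronson and Serrin, 1967; Lieberman, 1996; Fukushima et al., 2011).

**(F1)** $P_t$ is self-adjoint on $L^2(\pi)$, with Dirichlet form $\int\nabla f\cdot\nabla g\,d\pi$. It has a positive continuous transition density satisfying $\pi(x)p_t(x,y)=\pi(y)p_t(y,x)$. The functions $h_t$, and $P_tf$ for bounded $f$, solve $\partial_tv=Lv$.

**(F2)** If $v$ is a bounded solution on a cylinder, each $\partial_t^kv(t,\cdot)$ is bounded in $W^{2,q}$ on smaller cylinders, for all $q<\infty$. The bounds depend on $v$ and $U$ only through $\sup|v|$ and $\sup|\nabla U|$ on the cylinder. If $r\le\frac12$, $|\nabla U|\le1/r$ on $B_{2r}(y)$, and $v\ge0$ is a solution on $(t-4r^2,t]\times B_{2r}(y)$, then Harnack's inequality holds:
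$$\sup_{B_r(y)}v(t-r^2,\cdot)\le C_d\inf_{B_r(y)}v(t,\cdot).$$

**(F3)** Under the same conditions on $r$ and $\nabla U$, we have $\sup_xp_t(x,y)\le C_dr^{-d}$ for $t\ge4r^2$. This follows by applying Harnack's inequality to $p_t(x,\cdot)/\pi$.

## 3 Generative Learning via Autonomous Bridges

We call $U$ an **autonomous bridge** from $\mu$ to $\nu$ if (2) explodes from no starting point and $X_1\sim\nu$.

**Assumption 1.** *$\nu$ has a positive, locally Lipschitz density.*

**Theorem 2.** *Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$, with $\mu$ compactly supported. An autonomous bridge from $\mu$ to $\nu$ exists if and only if Assumption 1 holds.*

*If $\nu$ is also smooth, every such bridge is smooth, and the Euler–Maruyama scheme*
$$x_{k+1}=x_k+\tfrac1N\nabla U(x_k)+\sqrt{\tfrac2N}\,\epsilon_k,\qquad x_0\sim\mu,\quad\epsilon_k\sim\mathcal N(0,I),$$
*satisfies $\mathrm{Law}(x_N)\to\nu$ in total variation as $N\to\infty$.*

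The theorem applies to $\mu=\delta_0$ and $\nu=q_\sigma=p_{\rm data}*\mathcal N(0,\sigma^2I)$, for every $p_{\rm data}$ and every $\sigma>0$. Thus one time-independent potential always produces the same output law as the first stage of Wang et al. (2021).

For initial laws with unbounded support we use the Poincaré constant $C_P$. It is the least constant such that $\mathrm{Var}_\nu\chi\le C_P\int|\nabla\chi|^2d\nu$ for all bounded Lipschitz $\chi$.

**Theorem 3.** *Let Assumption 1 hold and let $C_P<\infty$. Suppose that $\|d\mu/d\nu\|_{L^\alpha(\nu)}\le e^K$, where $1<\alpha<\infty$ and $K\ge2$. Then there is an autonomous bridge from $\mu$ to $\nu$ with*
$$\int|\nabla U-\nabla\log\nu|^2d\nu\le C_\alpha K^4C_P(1+C_P)^2,$$
*where $C_\alpha$ depends only on $\alpha$.*

If $p_{\rm data}$ has compact support, then $q_\sigma$ satisfies a Poincaré inequality (Bardet et al., 2018) and $q_\sigma(x)\ge ce^{-C|x|^2}$. Theorem 3 therefore connects every nondegenerate Gaussian to $q_\sigma$. With horizon $T$, rescaling turns the bound into $C_\alpha K^4C_PT^{-2}(1+C_P/T)^2$. The drift thus tends to the usual score as $T\to\infty$.

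### 3.1 Estimates for the drift term

Let $U$ be an autonomous bridge to $\nu$, and put
$$w=\log h_1=\log\nu-U,\qquad\ell=\partial_t\log p_t\big|_{t=1},\qquad L_\nu=\Delta+\nabla\log\nu\cdot\nabla.$$
Since $\ell=Lh_1/h_1=\Delta w+|\nabla w|^2+\nabla U\cdot\nabla w$, we have
$$L_\nu w=\ell.\tag{3}$$
The operator in (3) depends only on the target. The unknown dynamics enters only through $\ell$, which the next theorem controls.

**Theorem 4.** *Suppose that (2) does not explode and that $\mu$ has compact support. Set*
$$A(y)=\sup_xp_{1/4}(x,y),\qquad H=\sup_{x\in\operatorname{supp}\mu}\frac{A(x)}{\pi(x)}.$$
*Then $p_1\le A$, $h_1\le H$, and for every $y$,*
$$\Big|\partial_t\log p_t(y)\big|_{t=1}\Big|\le2\Big(\log\frac{A(y)}{p_1(y)}\Big)^{1/2}\Big(\log\frac H{h_1(y)}\Big)^{1/2}.$$

For a bridge, define $u=\log H-w$. Then
$$u\ge0,\qquad\nabla U=\nabla\log\nu+\nabla u,\qquad|L_\nu u|=|\ell|\le2\sqrt{u\,\log(A/\nu)}.\tag{4}$$
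By (F3), $\log A$ grows only logarithmically with the local size of the drift. The right side of (4) is therefore sublinear in the unknown, and this gives an a priori bound.

**Theorem 5.** *Let $U$ be an autonomous bridge from $\mu$ to $\nu$, on $\mathbb R^d$ or a torus. Let $R\ge1$. Suppose that $\mu$ is supported in $B_R$ (on a torus, in its image), and that $|\log\nu|+|\nabla\log\nu|\le\Lambda$ on $B_{R+1}$. Then*
$$u+|\nabla u|+|\ell|+|\nabla U|\le C(d,R,\Lambda)\quad\text{on }B_R.$$

The bound does not involve the target outside $B_{R+1}$. This is why Theorem 2 needs no tail assumption.

### 3.2 Energy of autonomous bridges

In this subsection $\mu=\delta_0$, and $U$ is any autonomous bridge to $\nu$ on $\mathbb R^d$. Constants depend only on $d$ and on a bound $\Lambda$ for $|\log\nu|+|\nabla\log\nu|$ on $B_2$. A subscript indicates any further dependence.

**Theorem 6.** *There are constants $C$ and $t_0\in(0,\frac12)$ such that, outside $B_1$,*
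$$p_t\le C\nu\quad\text{for all }0<t\le1,\qquad p_{t_0}\le\nu/2.$$

A Schrödinger bridge can carry a large part of its mass through a region where $\nu$ is tiny, at moderate speed. An autonomous bridge can never hold much mass in such a region, so it must cross quickly. To measure the cost, let $I(\nu)=\int|\nabla\log\nu|^2d\nu$ and, for $1\le s\le2$,
$$\Gamma_s(\nu)=\sup\left\{\frac{\|\chi\|_{L^s(\nu)}^2}{\int|\nabla\chi|^2d\nu}:\ \chi\not\equiv0\text{ Lipschitz with compact support},\ \chi=0\text{ on }B_1\right\}.$$
Using cutoffs whose gradients tend to zero, one may also test with bounded locally Lipschitz $\chi$ that vanish on $B_1$.

The quantity $\Gamma_1$ is the variational expression for the mean time that ordinary Langevin dynamics, started from $\nu$, takes to hit $B_1$. Cauchy–Schwarz gives $\mathrm{Var}_\nu\chi\ge\nu(B_1)\|\chi\|_{L^2(\nu)}^2$ for each test function. Hence
$$\Gamma_1\le\Gamma_s\le\Gamma_2\le C_P/\nu(B_1).\tag{5}$$

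**Theorem 7.** *For every $s\in(1,2]$, the energy $\mathcal E(U)=\mathbb E\int_0^1|\nabla U(X_t)|^2dt$ satisfies*
$$c\,\Gamma_1(\nu)\ \le\ 1+\mathcal E(U)\ \le\ C_s\big(1+I(\nu)+\Gamma_s(\nu)\big).$$

Both bounds hold for every autonomous bridge. The time that ordinary Langevin dynamics spends at a bottleneck reappears here as energy.

## 4 Related Work

The closest existence theorem is that of Ekström et al. (2013). They show that every law on the line with finite mean is the time-one law of a time-homogeneous generalized martingale diffusion. Noble (2015) allows drift and killing, and Cox et al. (2011) treat an exponential horizon. These results are one-dimensional, and their unknown is the speed measure. Our overall plan, a degree argument followed by a limit, follows Ekström et al. In our problem the noise is fixed, the dimension is arbitrary, and compactness comes from Theorem 4.

De Nitti and Fernández-Real (2024) transport measures by autonomous vector fields without noise. With noise, exact steering by time-dependent drifts is classical (Dai Pra, 1991). Elamvazhuthi et al. (2017) use time-dependent drifts for exact arrival and time-independent ones for asymptotic convergence. We know of no earlier general theorem on exact arrival with fixed additive noise and a time-independent drift, or of energy bounds for that problem.

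In generative learning, Nijkamp et al. (2019) observed that non-convergent Langevin chains can be good generators. Agoritsas et al. (2023) showed that such training reproduces a chosen set of statistics at the training horizon. Theorems 2 and 3 show that the entire law can be reproduced. Work on recovering potentials from snapshots, such as Guan et al. (2025), concerns identifiability when a generating potential is given. Theorem 2 determines when such a potential exists for two snapshots, the first compactly supported.

Theorem 4 resembles the estimates of Li and Yau (1986) and Hamilton (1993), which require a lower curvature bound. Davies (1997) bounds time derivatives of heat kernels without curvature, using analyticity. The ingredients of our Lemma 1 are known: the entropy identities go back to Föllmer (1985), and the conserved quantity is the energy of an entropic interpolation (Conforti, 2019; Conforti and Tamanini, 2021). The square-root form was suggested by thermodynamic uncertainty relations (Koyuk and Seifert, 2020). Lemma 2 uses the forward–backward decomposition of Lyons and Zheng (1988).

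## 5 A Multimodal Example

Wang et al. (2021) test their method on well-separated Gaussian modes. For two modes we can find the exact order of the autonomous energy.

**Theorem 8.** *Let $\nu_m=\frac12\mathcal N(0,I)+\frac12\mathcal N(me_1,I)$ with $m\ge4$. The Schrödinger bridge from $\delta_0$ to $\nu_m$ has energy at most $m^2/2+d$. Autonomous bridges from $\delta_0$ to $\nu_m$ exist, and each of them satisfies*
$$c_d\,\frac{e^{m^2/8}}m\ \le\ 1+\mathcal E(U)\ \le\ C_d\,\frac{e^{m^2/8}}m.$$

When $d=1$, every locally bounded drift is a gradient, so the lower bound covers all such time-independent drifts.

## 6 Conclusion

Exact generation in finite time requires neither a time-varying drift nor a functional inequality. The advantage of the Schrödinger bridge is quantitative. Its energy is a relative entropy, while the energy of an autonomous bridge is governed by the bottlenecks of the target and can be exponentially larger.

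Our existence proof is topological and gives neither uniqueness nor a training algorithm. The constants in Theorems 5–8 depend on the dimension. The energy lower bounds concern exact generation by gradient drifts. Existence for initial laws covered by neither Theorem 2 nor Theorem 3 remains open.

## A Proofs

The proofs of Theorems 4 and 5, and of the two lemmas in A.8, do not use Theorems 2 and 3. The elliptic estimates we use are in Chapters 8 and 9 of Gilbarg and Trudinger (2001).

### A.1 Proof of Theorem 2

**Necessity and regularity.** By (F1) and (F2), $h_1$ is positive and locally $C^{1,\beta}$ for $0<\beta<1$. Hence $\nu=h_1e^U$ satisfies Assumption 1.

Suppose that $\nu$ is smooth. If $h_1\in C^{k,\beta}_{\rm loc}$, then $\nabla U=\nabla\log\nu-\nabla\log h_1\in C^{k-1,\beta}_{\rm loc}$, and Schauder estimates give $h_1\in C^{k+1,\beta}_{\rm loc}$. By induction, $U$ is smooth.

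Stop the diffusion and the continuously interpolated scheme at the exit time $\zeta_R$ from $B_R$. By Girsanov's theorem, their relative entropy is
$$\tfrac14\,\mathbb E\int_0^{1\wedge\zeta_R}\big|\nabla U(X_t)-\nabla U(X_{\lfloor Nt\rfloor/N})\big|^2dt,$$
which tends to $0$ as $N\to\infty$. Since $\mathbb P(\zeta_R\le1)\to0$ as $R\to\infty$, convergence in total variation follows.

**Existence on a torus.** Let $M$ be a torus, $\mu$ any law on $M$, and $\nu$ a positive Lipschitz density on $M$.

We use the Leray–Schauder theorem (Gilbarg and Trudinger, 2001, Theorem 11.6). Let $\mathcal B$ be a Banach space and let $F:\mathcal B\times[0,1]\to\mathcal B$ be continuous and compact, with $F(\cdot,0)=0$. If the solutions of $w=F(w,\lambda)$ are bounded uniformly in $\lambda$, then $F(\cdot,1)$ has a fixed point.

Take $\mathcal B=C^1(M)$. For $w\in\mathcal B$, put $Z_w=\int e^{-w}d\nu$ and $\pi_w=\nu e^{-w}/Z_w$. Let $p_t^w$ be the law at time $t$ of (2) with $U=\log\pi_w$. Define
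$$F(w,\lambda)=\log\big(1-\lambda+\lambda\,p_1^w/\pi_w\big).$$
Clearly $F(\cdot,0)=0$.

On a bounded subset of $\mathcal B$, the drifts are uniformly bounded and $\pi_w$ lies between positive constants. By (F3) and (F2), $p_1^w/\pi_w$ is bounded in $W^{2,q}$ for each $q<\infty$. It is bounded below by Harnack's inequality, because $p^w_{1/2}/\pi_w\ge1$ at some point. Thus $F$ is compact.

If $w_n\to w$ in $\mathcal B$, Girsanov's theorem gives $p_1^{w_n}\to p_1^w$ in $L^1$. Together with compactness, this shows that $F$ is continuous.

Now suppose that $w=F(w,\lambda)$. Exponentiating and multiplying by $\pi_w$ gives
$$\nu/Z_w=(1-\lambda)\pi_w+\lambda p_1^w.$$
Integration shows that $Z_w=1$. Since $\pi_w$ is invariant, $\log\pi_w$ is an autonomous bridge from $(1-\lambda)\pi_w+\lambda\mu$ to $\nu$.

Apply Theorem 5 with a ball $B_R$ that covers $M$. It bounds $\nabla w$ independently of $w$ and $\lambda$. Also, $Z_w=1$ forces $w$ to vanish somewhere. The fixed points are therefore bounded in $\mathcal B$, and a fixed point of $F(\cdot,1)$ gives a bridge from $\mu$ to $\nu$.

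**Existence on $\mathbb R^d$.** Let $M_n$ be the torus of side $4n$, identified with $[-2n,2n)^d$. Since $\nu(B_n)<1$, there is a positive Lipschitz probability density $\nu_n$ on $M_n$ that equals $\nu$ on $B_n$. Then $\nu_n\to\nu$ in total variation.

For large $n$, let $U_n$ be a bridge from $\mu$ to $\nu_n$ on $M_n$, with associated function $u_n$. By Theorem 5, $u_n$ and $L_\nu u_n$ are bounded on each fixed ball, uniformly for large $n$. Interior $W^{2,q}$ estimates with $q>d$ give a subsequence along which $u_n\to u$ in $C^1_{\rm loc}$. By Lemma 2, $U=\log\nu+u$ is an autonomous bridge from $\mu$ to $\nu$. ∎

### A.2 Proof of Theorem 3

Constants in this proof depend only on $\alpha$, and $\|\cdot\|_q$ denotes the $L^q(\nu)$ norm.

**The bound on a torus.** Suppose first that $\mu$ and $\nu$ are smooth positive densities on a torus and satisfy the hypotheses there. Take a bridge from A.1, and add a constant to $U$ so that $\int w\,d\nu=0$. Put
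$$\phi=\mu/\nu,\qquad J=\sup_{q\ge K}q^{-3}\|w\|_q<\infty,\qquad S=\log\phi(X_0)+w(X_0)-w(X_1).$$
Let $\alpha'=\alpha/(\alpha-1)$ and $q\ge K$. Hölder's inequality and the bound $\log_+\phi\le\frac q{\alpha-1}\phi^{(\alpha-1)/q}$ give
$$\|w\|_{L^q(\mu)}\le e\|w\|_{\alpha'q},\qquad\|\log_+\phi\|_{L^q(\mu)}\le\frac{e^\alpha q}{\alpha-1}.$$
Consequently $(\mathbb ES_+^q)^{1/q}\le C(1+J)q^3$.

Let $D$ be a set with $\nu(D)=e^{-q}$. Apply Lemma 1 with $\theta=1$, $f=\mu/\pi=\phi e^w$ and $g=\mathbf 1_D$. Then $Z=\nu(D)$ and $Z'=\int_D\ell\,d\nu$. The measures $\rho_0$ and $\rho_1$ are the laws of $X_0$ and $X_1$ given $X_1\in D$. Thus $\Delta_g\le q$ and
$$\Delta_f=\mathbb E[S\mid X_1\in D]\le e\,(\mathbb ES_+^q)^{1/q}.$$
The lemma yields
$$\frac1{\nu(D)}\Big|\int_D\ell\,d\nu\Big|\le C\sqrt{1+J}\,q^2.$$
Choose $D$ where $\ell$ is largest, and then where it is smallest. This gives $\nu(|\ell|>C\sqrt{1+J}\,q^2)\le2e^{-q}$ for every $q\ge K$. Integrating the tails,
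$$\|\ell\|_q\le C\sqrt{1+J}\,q^2\qquad(q\ge K).$$

Let $Q_t$ be the semigroup of $L_\nu$. The operator $f\mapsto Q_tf-\int f\,d\nu$ has norm at most $e^{-t/C_P}$ on $L^2(\nu)$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^q(\nu)$ is at most $2e^{-2t/(qC_P)}$. By (3), $w=-\int_0^\infty Q_t\ell\,dt$, so $\|w\|_q\le qC_P\|\ell\|_q$.

It follows that $J\le CC_P\sqrt{1+J}$, and hence $\sqrt{1+J}\le C(1+C_P)$. Therefore
$$\|\ell\|_q\le C(1+C_P)q^2,\qquad\|w\|_q\le C(1+C_P)^2q^3\qquad(q\ge K).\tag{6}$$
Finally, the identity $\int|\nabla w|^2d\nu=-\int w\ell\,d\nu$ and the Poincaré inequality give
$$\int|\nabla w|^2d\nu\le C_P\|\ell\|_2^2\le CK^4C_P(1+C_P)^2.\tag{7}$$

**Passage to $\mathbb R^d$.** Obtain $\mu_n$ and $\nu_n$ from $\mu$ and $\nu$ by three operations: project onto $B_n$, add independent $\mathcal N(0,I/n)$ noise, and reduce modulo $4n$. These are smooth positive densities on $M_n$.

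The projection and the quotient map are $1$-Lipschitz, and Poincaré constants are subadditive under convolution. So $\nu_n$ has Poincaré constant at most $C_P+1/n$. Jensen's inequality gives $\|\mu_n/\nu_n\|_{L^\alpha(\nu_n)}\le e^K$.

By the usual properties of mollification, $\mu_n\to\mu$ and $\nu_n\to\nu$ in total variation. Also $\nu_n\to\nu$ locally uniformly, and the gradients are locally uniformly bounded and converge almost everywhere.

By (3), (6) and interior $W^{2,q}$ estimates, a subsequence of the corresponding $w_n$ converges in $C^1_{\rm loc}$ to some $w$. Lemma 2 shows that $U=\log\nu-w$ is a bridge. Fatou's lemma applied to (7) gives the stated bound. ∎

### A.3 Proof of Theorem 4

By (F3), $A$ is locally bounded, so $H<\infty$. Reversibility gives
$$h_{1/4}(z)=\int\frac{p_{1/4}(z,x)}{\pi(x)}\,\mu(dx)\le H.$$
Hence $h_1=P_{3/4}h_{1/4}\le H$. The Chapman–Kolmogorov equation gives $p_1\le A$.

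Fix $y$, and apply Lemma 1 with $\theta=\frac12$, $f=h_{1/4}$ and $g=p_{1/4}(\cdot,y)$. We have
$$f\le H,\qquad\int f\,d\pi=1,\qquad g\le A(y),\qquad\int g\,d\pi=\pi(y).$$
Since $\int(P_tf)g\,d\pi=p_{t+1/2}(y)$, we also have $Z=p_1(y)$ and $Z'=\partial_tp_t(y)|_{t=1}$. Thus $\Delta_f\le\log(H/h_1(y))$ and $\Delta_g\le\log(A(y)/p_1(y))$, which proves the claim. ∎

### A.4 Proof of Theorem 5

Constants depend only on $d$, $R$ and $\Lambda$. Put $G(r)=2+\sup_{B_r}|\nabla u|$, which is finite because $u\in C^1$. Fix $R\le r<r'\le R+1$, and write $\delta=r'-r$, $G=G(r')$ and $D=B_{r+\delta/2}$.

On $B_{r'}$ we have $|\nabla U|\le G+\Lambda$. Applying (F3) with radius $\delta/(4(G+\Lambda))$ gives
$$\log(A/\nu)\le C\log(G/\delta)\quad\text{on }D.$$
Choose $x_*\in B_R$ with $H\le2A(x_*)/\pi(x_*)$. Then
$$u(x_*)=\log\frac{H\pi(x_*)}{\nu(x_*)}\le\log\frac{2A(x_*)}{\nu(x_*)}\le C\log(G/\delta).$$
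Integrating $\nabla u$ from $x_*$ and then using (4), we obtain
$$u\le CG/\delta,\qquad|\ell|\le C(G/\delta)^{3/4}\qquad\text{on }D.\tag{8}$$

Let $v$ solve $L_\nu v=-\ell$ in $D$ with zero boundary values. The maximum principle gives $|v|\le C\sup_D|\ell|$. The function $u-v$ is $L_\nu$-harmonic, and it is nonnegative because $u\ge0$ on $\partial D$.

Any two points of $B_{r+\delta/4}$ are joined, through the origin, by a Harnack chain in $D$ of at most $C\log(2/\delta)$ balls. The elliptic Harnack inequality therefore gives, for a constant $k$,
$$\sup_{B_{r+\delta/4}}u\le C\delta^{-k}\Big(u(x_*)+\sup_D|\ell|\Big).$$
The interior gradient estimate and (8) now yield
$$G(r)\le C\delta^{-k-2}\,G(r')^{3/4}.$$

Take $r_j=R+1-2^{-j}$ for $j\ge1$. Then $\log G(r_j)\le Cj+\frac34\log G(r_{j+1})$. Since $G(r_j)\le G(R+1)<\infty$, iteration gives
$$\log G(R+\tfrac12)\le C\sum_{j\ge1}j\,(3/4)^{j-1}\le C.$$
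This bounds $\nabla u$ and $\nabla U$. Applying (8) with $r=R$ and $r'=R+\frac12$ bounds $u$ and $\ell$. ∎

### A.5 Proof of Theorem 6

Theorem 5 gives $|\nabla U|\le C$ on $B_1$. Let $D$ be a Borel set disjoint from $B_1$. Define $v(t,x)=P_t\mathbf 1_D(x)$ for $t>0$, and $v=0$ for $t\le0$. As $t\downarrow0$, $v(t,\cdot)$ tends to zero locally uniformly in the open unit ball. So $v$ is a nonnegative solution there for all real $t$.

For $0<t<1$, divide $[t,1]$ into a bounded number of equal intervals, each short enough for Harnack's inequality to apply at the origin. Its constant does not depend on the length of the interval. Hence
$$v(t,0)\le Cv(1,0)=C\nu(D),$$
which is the first claim.

Harnack's inequality also gives $v\le C\nu(D)$ on $[0,\frac12]\times B_{1/2}$. The strong Markov property at the exit time $\zeta_{1/2}$ from $B_{1/2}$ then gives
$$v(t_0,0)\le C\,\mathbb P(\zeta_{1/2}\le t_0)\,\nu(D)\qquad(t_0<\tfrac12).$$
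The drift is bounded on $B_1$, so the right side is at most $\nu(D)/2$ for a small constant $t_0$. ∎

### A.6 Proof of Theorem 7

**Lower bound.** We may assume that $\mathcal E=\mathcal E(U)$ is finite. Then $\mathbb E|X_t|^2\le2\mathcal E+4d$ for $t\le1$. Since $\nabla\log h_t=\nabla\log p_t-\nabla U$, inequality (1) gives
$$\int_{t_0}^1\!\!\int|\nabla\log h_t|^2p_t\,dx\,dt\le C(1+\mathcal E).$$
Let $\chi$ be a test function for $\Gamma_1$. Replacing it by $|\chi|$, assume that $\chi\ge0$. Both parts of Theorem 6 and Cauchy–Schwarz give
$$\begin{aligned}\tfrac12\int\chi\,d\nu&\le\int\chi\,(p_1-p_{t_0})\,dx=-\int_{t_0}^1\!\!\int\nabla\chi\cdot\nabla\log h_t\;p_t\,dx\,dt\\&\le C(1+\mathcal E)^{1/2}\Big(\int|\nabla\chi|^2d\nu\Big)^{1/2}.\end{aligned}$$
Thus $\Gamma_1\le C(1+\mathcal E)$.

**Upper bound.** We first show that
$$\|\ell\|_{L^q(\nu)}\le C_q\quad\text{for all }q<\infty,\qquad\int\ell\,d\nu=0.\tag{9}$$
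For a Borel set $D$ disjoint from $B_1$, let $v_D(t)=\mathbb P(X_t\in D)$. On $[\frac12,1]$, Theorem 6 gives $0\le v_D\le C\nu(D)$. Applying (F2) near the origin gives $|v_D^{(k)}|\le C_k$ on the same interval. For $k\ge2$, the interpolation inequality
$$\|v'\|_\infty\le C_k\big(\|v\|_\infty^{1-1/k}\|v^{(k)}\|_\infty^{1/k}+\|v\|_\infty\big)$$
therefore yields $|v_D'(1)|\le C_k\nu(D)^{1-1/k}$.

If $D$ is bounded, then $v_D'(1)=\int_D\ell\,d\nu$. Take $D=\{\pm\ell>a\}\cap(B_n\setminus B_1)$ and let $n\to\infty$. We obtain $\nu(\{|\ell|>a\}\setminus B_1)\le C_ka^{-k}$ for all $a>0$. On $B_1$, Theorem 5 bounds $\ell$. Finally, $\int_{B_n}\ell\,d\nu=-v'_{B_n^c}(1)\to0$. This proves (9).

For $0\le a<b<\infty$, let $\chi=\min\{(u-a)_+,\,b-a\}$. Since $u=\log(H/h_1)$, the function $\chi-(b-a)$ is a Lipschitz function of $h_1$ that vanishes when $h_1$ is small. It therefore lies in the form domain. Also, $h_1=P_{3/4}h_{1/4}$ lies in the domain of $L$, and $\nabla h_1=-h_1\nabla u$. By (9),
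$$\int\chi\ell\,d\nu=\int\big(\chi-(b-a)\big)Lh_1\,d\pi=-\int\nabla\chi\cdot\nabla h_1\,d\pi=\int|\nabla\chi|^2d\nu.\tag{10}$$

Let $a_0=1+\max_{B_1}u$, which is bounded by Theorem 5. Taking $a=0$ and $b=a_0$ in (10) gives $\int_{\{u\le a_0\}}|\nabla u|^2d\nu\le C$.

Next take $a=a_0$, so that $\chi$ vanishes on $B_1$. By (9), (10) and Hölder's inequality,
$$\int|\nabla\chi|^2d\nu\le C_s\|\chi\|_{L^s(\nu)}\le C_s\Big(\Gamma_s\int|\nabla\chi|^2d\nu\Big)^{1/2}.$$
The left side is finite by (10), so it is at most $C_s\Gamma_s$. Letting $b\to\infty$ gives $\int|\nabla u|^2d\nu\le C_s(1+\Gamma_s)$. Theorems 5 and 6 now give
$$\mathcal E(U)\le C+C\int|\nabla\log\nu+\nabla u|^2d\nu\le C_s\big(1+I(\nu)+\Gamma_s\big).\qquad∎$$

### A.7 Proof of Theorem 8

Convexity of relative entropy gives
$$4\,\mathbb D_{\rm KL}(\nu_m\,\|\,\mathcal N(0,2I))\le m^2/2+d(2\log2-1)\le m^2/2+d.$$
Theorem 1 then gives the first claim, and Theorem 2 gives existence.

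On $B_2$, the density $\nu_m$ lies between positive constants depending only on $d$, and $|\nabla\log\nu_m|\le2+me^{2m-m^2/2}$. So $\Lambda$ can be chosen independently of $m$. Convexity of Fisher information gives $I(\nu_m)\le d$.

For the lower bound, take $\chi(x)=\min\{m(x_1-m/2)_+,1\}$. Then $\int\chi\,d\nu_m\ge\frac14$. The first marginal $\bar\nu$ of $\nu_m$ is at most $e^{-m^2/8}$ on $[\frac m2,\frac m2+\frac1m]$. Hence $\int|\nabla\chi|^2d\nu_m\le me^{-m^2/8}$, and $\Gamma_1\ge e^{m^2/8}/(16m)$.

For the upper bound, note that $\bar\nu$ is symmetric about $m/2$. By Muckenhoupt's criterion (Bakry et al., 2014, Section 4.5), its Poincaré constant is at most
$$4\sup_{x>m/2}\ \bar\nu([x,\infty))\int_{m/2}^x\frac{dz}{\bar\nu(z)}.$$
Let $\gamma$ be the standard normal law. Since $\bar\nu(z)\ge\frac12\gamma(z-m)$ and $\bar\nu([x,\infty))\le\gamma([x-m,\infty))$, this expression is at most
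$$C+C\int_0^{m/2}e^{z^2/2}dz\le Ce^{m^2/8}/m.$$
By tensorization, the same bound holds for $\nu_m$. Inequality (5) and Theorem 7 with $s=2$ complete the proof. ∎

### A.8 Additional Lemmas

**Lemma 1.** *Suppose that (2) does not explode. Let $\theta>0$, and let $f,g\ge0$ be bounded nonzero elements of $L^1(\pi)$. For $0\le t\le\theta$, set*
$$f_t=P_tf,\qquad g_t=P_{\theta-t}g,\qquad Z=\int(P_\theta f)g\,d\pi,\qquad\rho_t=f_tg_t\pi/Z.$$
*Let $Z'$ be the derivative of $t\mapsto\int(P_tf)g\,d\pi$ at $\theta$, and put*
$$\Delta_f=\int\log f\,d\rho_0-\int\log f_\theta\,d\rho_\theta,\qquad\Delta_g=\int\log g\,d\rho_\theta-\int\log g_0\,d\rho_0.$$
*Then $\theta|Z'|/Z\le\sqrt{\Delta_f\Delta_g}$, and*
$$0\le\Delta_f\le\log\frac{\|f\|_\infty\int g\,d\pi}Z,\qquad0\le\Delta_g\le\log\frac{\|g\|_\infty\int f\,d\pi}Z.$$

**Proof.** By self-adjointness, each $\rho_t$ is a probability measure. These measures are the marginals of a Schrödinger bridge with reference process (2).

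For $0<t<\theta$, the functions $f_t$ and $g_t$ are positive and bounded, lie in the domain of $L$, and are differentiable in $t$ in $L^2(\pi)$. For each such $t$,
$$\frac{Z'}Z=\frac1Z\int(Lf_t)g_t\,d\pi=-\int\nabla\log f_t\cdot\nabla\log g_t\,d\rho_t.\tag{11}$$

Let $\Phi(z)=(z+\varepsilon)\log(z+\varepsilon)-\varepsilon\log\varepsilon$. Both $\Phi(g_t)$ and $f_t\Phi'(g_t)$ lie in the form domain, so
$$\frac d{dt}\int f_t\Phi(g_t)\,d\pi=\int\big[\Phi(g_t)Lf_t-f_t\Phi'(g_t)Lg_t\big]d\pi=\int f_t\frac{|\nabla g_t|^2}{g_t+\varepsilon}\,d\pi.$$
Integrate over $(0,\theta)$ and let $\varepsilon\downarrow0$. On the left, $\Phi(z)\to z\log z$ uniformly on bounded sets, and $f_t\in L^1(\pi)$. On the right, use monotone convergence. This gives the first identity below, and the second follows by symmetry:
$$\Delta_g=\int_0^\theta\!\!\int|\nabla\log g_t|^2d\rho_t\,dt,\qquad\Delta_f=\int_0^\theta\!\!\int|\nabla\log f_t|^2d\rho_t\,dt.$$
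Integrating (11) in $t$ and applying Cauchy–Schwarz proves the main inequality.

Jensen's inequality for $z\log z$, under the probability measure proportional to $f\pi$, gives $\int\log g_0\,d\rho_0\ge\log(Z/\int f\,d\pi)$. This yields the upper bound on $\Delta_g$. The bound on $\Delta_f$ is symmetric. ∎

**Lemma 2.** *Let $U_n$ be an autonomous bridge from $\mu_n$ to $\nu_n$ on the torus $M_n=[-2n,2n)^d$. Suppose that $\mu_n\to\mu$ and $\nu_n\to\nu$ in total variation on $\mathbb R^d$. Suppose also that the $\nabla U_n$ are locally uniformly bounded and converge almost everywhere to $\nabla U$, where $U$ is locally Lipschitz. Then $U$ is an autonomous bridge from $\mu$ to $\nu$.*

**Proof.** Let $\mathbb P_n$ be the law of the $n$th diffusion and $\zeta_R$ the exit time from $B_R$. We must rule out mass that travels far away and returns by time one. We claim that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P_n(\zeta_R\le1)=0.\tag{12}$$

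Given $\eta>0$, choose $r>1$ with $\mu(B_{r-1}^c)<\eta$ and $\nu(B_r^c)<\eta$. By the local drift bound, there is $\varepsilon\in(0,1)$ such that $\mathbb P_n(\zeta_r\le\varepsilon)\le2\eta$ for large $n$.

Normalize $\pi_n=e^{U_n}$ to be a probability density on $M_n$. By (F3) and the local drift bound, the density of $X_\varepsilon$ on $B_r$ is at most $C\pi_n/\pi_n(B_r)$. Here $C$ is independent of $n$ and $R$. Put $\theta=1-\varepsilon$. For $R>r$ and large $n$, the Markov property gives
$$\mathbb P_n(\zeta_R\le1)\le3\eta+\frac C{\pi_n(B_r)}\,\mathbb P_{\pi_n}\big(X_0\in B_r,\ X_\theta\in B_r,\ \zeta_R\le\theta\big),\tag{13}$$
where $\mathbb P_{\pi_n}$ is the stationary law.

Under $\mathbb P_{\pi_n}$, the reversed path $(X_{\theta-t})_{t\le\theta}$ solves the same equation, driven by a Brownian motion $\widehat W$ independent of $X_\theta$. The forward Brownian motion $W$ is independent of $X_0$. Lift the path to $\mathbb R^d$ and subtract the two equations. The drift integrals cancel, leaving
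$$\sqrt2\,(X_t-X_0)=W_t+\widehat W_{\theta-t}-\widehat W_\theta.$$
On the event in (13), either $\sup|W|$ or $\sup|\widehat W|$ is therefore at least $(R-r)/3$. By the two independence statements, the last term in (13) is at most
$$2C\,\mathbb P\Big(\sup_{t\le1}|W_t|\ge(R-r)/3\Big).$$
Letting $R\to\infty$ and then $\eta\to0$ proves (12).

For fixed $R$, Girsanov's theorem and dominated convergence show that the laws stopped at $1\wedge\zeta_R$ converge in total variation to the stopped law of (2). By (12), the diffusion (2) started from $\mu$ survives to time one and has $X_1\sim\nu$.

Finally, let $v(t,x)$ be the probability of explosion by time $t$ from $x$. It is a nonnegative solution of $\partial_tv=Lv$, and $v(1,x)=0$ for some $x$. Harnack's inequality gives $v(\frac12,\cdot)=0$. The Markov property then excludes explosion at all times. ∎
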